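# Noise Tolerance Cannot Be Boosted: Sharp Computational Thresholds in Learning from Corrupted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial-time PAC learning when each label is flipped independently with probability $\eta<1/2$. Statistically, all constant noise rates are equivalent, and the same is true for statistical query algorithms. This raises the question of whether an efficient learner that tolerates one positive rate can always be converted into one that tolerates a higher rate. We show that it cannot, assuming indistinguishability obfuscation and one-way functions. For every $\eta^*\in[0,1/2)$, we construct a concept class that is efficiently learnable under every distribution when $\eta\le\eta^*$, and cannot be predicted noticeably better than by guessing when $\eta>\eta^*$. The lower bound allows any polynomial number of examples. More generally, for identifiable label-noise channels with positive entries, we determine exactly when efficient learnability from one channel implies efficient learnability from another. It does if and only if the second can simulate the first by relabeling and discarding examples.

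## 1 Introduction

The labels in a training set are seldom all correct. In the random classification noise model of Angluin and Laird (1988), a learner receives independent pairs $(x_i,o_i)$. The point $x_i$ is drawn from an unknown distribution, and $o_i$ is the true label $c(x_i)\in\{0,1\}$, flipped with probability $\eta<1/2$. The goal is to approximate $c$. We are interested in how the family of efficiently learnable concept classes depends on $\eta$.

Much is known about this model. A learner with unlimited time can compensate for any $\eta<1/2$ by taking more examples, and so can any statistical query algorithm (Kearns, 1998). The noise-tolerant learners of Blum, Kalai and Wasserman (2003) and Feldman (2017) go beyond statistical queries, but they too work at every constant rate. Parities, in contrast, are easy without noise and are conjectured to be hard at every positive constant rate. In all these cases, a class tolerates either every positive constant rate or none. One may therefore ask whether noise tolerance can be boosted, as accuracy can (Schapire, 1990). *If a class is efficiently learnable with 1% label noise, must it be efficiently learnable with 2%, or with 49%?* To our knowledge, neither a boosting theorem nor a counterexample was known, even conditionally.

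In this paper, we answer the question under general cryptographic assumptions. For any prescribed $\eta^*\in[0,1/2)$, we construct a class of polynomial-size circuits with three regimes.

(i) For $\eta=1/2$, the observed labels carry no information.

(ii) For $\eta^*<\eta<1/2$, polynomially many examples suffice statistically. However, no polynomial-time learner can guarantee an inverse-polynomial advantage over guessing.

(iii) For $\eta\le\eta^*$, a polynomial-time learner attains any desired accuracy under every distribution.

Consequently, the families of efficiently learnable classes form a strictly decreasing chain indexed by $\eta$. Every improvement in label quality makes some intractable class tractable, and no polynomial quantity of worse labels can substitute for it.

### 1.1 Further Related Work, Our Contribution, and Notation

Decatur, Goldreich and Ron (1999) use cryptography to separate the sample complexities of efficient and inefficient learning, including in the presence of noise. Diakonikolas et al. (2023) give evidence of such a gap for noisy margin halfspaces. Polynomially more examples close these gaps. Blanc et al. (2025) cryptographically separate two adversarial noise models, malicious and nasty noise. Our separation is between two rates of the same independent noise. Ralaivola, Denis and Magnan (2006) show that symmetric and class-conditional noise are equivalent for learners that must handle all rates. We compare individual channels, which gives a computational counterpart of the comparison of experiments of Blackwell (1953).

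Our proof borrows several cryptographic ideas. It uses the punctured programs and hidden triggers of Sahai and Waters (2014), and the input-by-input hybrid argument of Canetti et al. (2015). It rewrites a program so that it compares computed values with a hidden random string, as in Wichs and Zirdelis (2017) and Goyal, Koppula and Waters (2017). List recovery has been used in security proofs for hash functions by Komargodski, Naor and Yogev (2018) and Holmgren, Lombardi and Rothblum (2021). Our new step is to replace independent label noise by an indistinguishable process in which exponentially many concepts explain the same observations, and in which these concepts form an efficiently list-decodable code.

Our contribution has three parts.

(i) We prove that every constant noise rate is the exact computational threshold of some class.

(ii) We characterize when efficient learnability transfers between two noise channels, for any fixed number of labels.

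(iii) We show that, under the uniform distribution, the exponent of the efficient sample complexity can follow any increasing staircase in $\eta$, up to an additive constant.

The lower bounds are conditional on Assumption 2.3, and the classes are built for the purpose. We do not show that one-way functions alone suffice.

**Notation.** Let $\mathcal Y=\{0,\dots,K-1\}$ for a constant $K\ge2$, and let $\mathcal S$ be the set of distributions on $\mathcal Y$. We write $\operatorname{dist}(p,P)\in[0,1]$ for the total variation distance from $p\in\mathcal S$ to a set $P\subseteq\mathcal S$. For a $\mathcal Y$-valued function $f$ and a finite collection $T$ of points, $\operatorname{hist}_f(T)\in\mathcal S$ is the empirical distribution of $f$ on $T$. The first $j$ bits of a string $r$ are denoted by $r_{1:j}$. We write $X\approx X'$ if every polynomial-size circuit family distinguishes $X$ from $X'$ with negligible advantage, that is, advantage $n^{-\omega(1)}$.

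## 2 Background

We first define learning from a noise channel and then state our computational assumption.

### 2.1 Problem Setup

A *concept class* is a sequence $\mathcal C=(\mathcal C_n)$, where $\mathcal C_n$ is a set of $\mathcal Y$-valued functions on a common domain, computed by circuits of size $\operatorname{poly}(n)$. A *channel* $W$ assigns to each label $y$ a distribution $W(\cdot\mid y)$ on a fixed finite set $\mathcal O$ of observations. We regard $W$ as an $|\mathcal O|\times K$ matrix with no zero row. It is *identifiable* if it has rank $K$, and *positive* if all its entries are positive. We write $W_\eta$ for the binary channel that flips the label with probability $\eta$.

An example for a concept $c$ and a distribution $D$ is a pair $(x,o)$ with $x\sim D$ and $o\sim W(\cdot\mid c(x))$. Examples are independent, so a repeated point receives fresh noise.

**Definition 2.1 (Efficient learnability).** We write $\mathcal C\in\mathsf{Eff}(W)$ if there is a learner with the following guarantee. For every $c\in\mathcal C_n$, every $D$ and every $\varepsilon\in(0,1)$, it runs in time $\operatorname{poly}(n,1/\varepsilon)$ and, with probability at least $9/10$, outputs a circuit $h$ with $\Pr_{x\sim D}[h(x)\ne c(x)]\le\varepsilon$.

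For a prior $\pi\in\mathcal S$, the probability of observing $o$ and the resulting posterior are
$$
\nu_\pi(o)=\sum_y\pi(y)W(o\mid y),\qquad p_{\pi,o}(y)=\frac{\pi(y)W(o\mid y)}{\nu_\pi(o)}.
$$
For the uniform prior we write $\nu(o)$ and $p_o$. Thus $p_o$ is row $o$ of $W$, normalized. The *margin* of $W$ over a nonempty closed convex set $P\subseteq\mathcal S$ is
$$
\Delta(W,P)=\min_{\pi\in\mathcal S}\sum_o\nu_\pi(o)\operatorname{dist}(p_{\pi,o},P).\tag{2.1}
$$
Terms with $\nu_\pi(o)=0$ count as zero. Each term is then continuous in $\pi$, so the minimum is attained.

### 2.2 Computational Model

Our lower bounds apply to all polynomial-size circuits, with no restriction on the form of the hypothesis.

**Definition 2.2 (Indistinguishability obfuscation; Barak et al., 2012).** An indistinguishability obfuscator is a randomized polynomial-time algorithm $\mathsf{iO}$ that takes $1^n$ and a circuit $\Gamma$, and always outputs a circuit computing the same function. If two polynomial-size circuits $\Gamma,\Gamma'$ have equal size and compute the same function, then $\mathsf{iO}(\Gamma)\approx\mathsf{iO}(\Gamma')$.

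**Assumption 2.3.** There exist an indistinguishability obfuscator and a one-way function, both secure against polynomial-size circuits.

We need only polynomial security. Jain, Lin and Sahai (2022) construct such an obfuscator from subexponential versions of three assumptions: learning parity with noise over large fields, the decision linear assumption, and polynomial-stretch pseudorandom generators in $\mathsf{NC}^0$.

Since distinguishers are non-uniform, indistinguishability holds for worst-case values of any data that we fix. By averaging, it persists when those data are random and are revealed to the distinguisher. We use this without further comment.

## 3 Main Results

In §3.1 we recall why noise creates no statistical threshold. In §3.2 we construct computational thresholds and compare general channels. In §3.3 we turn to sample complexity.

### 3.1 Information-theoretic Limits

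If $W$ is identifiable, rescaling and shifting a left inverse of $W$ gives a *score* $\phi:\mathcal O\to[0,1]^K$ and constants $\gamma>0$ and $\gamma'$ such that
$$
\sum_oW(o\mid y)\,\phi(o)_{y'}=\gamma\,\mathbf 1\{y=y'\}+\gamma'.\tag{3.1}
$$
The score can be chosen rational when $W$ is rational. For $W_\eta$ with any real $\eta<1/2$, we can take $\phi(o)_y=\mathbf 1\{o=y\}$ and $\gamma=1-2\eta$.

By (3.1), the mean of $\phi(o)_{h(x)}$ is $\gamma\Pr[h(x)=c(x)]+\gamma'$. Hoeffding's inequality and a union bound give the following standard fact, which goes back to Angluin and Laird (1988).

**Proposition 3.1.** Given a finite set $\mathcal H$ of hypotheses and $N$ examples, choose $h\in\mathcal H$ to maximize the empirical mean of $\phi(o)_{h(x)}$. Except with probability $2|\mathcal H|\exp(-N\gamma^2\varepsilon^2/8)$, its error is within $\varepsilon/2$ of the smallest error in $\mathcal H$.

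Since $\log|\mathcal C_n|\le\operatorname{poly}(n)$, every class is learnable from polynomially many examples through every identifiable channel. If $\mathsf{NP}\subseteq\mathsf{BPP}$, we can also maximize efficiently over all circuits of the given size. Some hardness assumption is therefore necessary for the separations below.

### 3.2 Computational Limits

Set
$$
\lambda=\lceil\log_2n\rceil,\qquad\delta=1/\lambda,\qquad m=n^3.
$$
Let $P=(P_n)$ be a sequence of nonempty closed convex subsets of $\mathcal S$. For $f:\{0,1\}^j\to\mathcal Y$, we define a program whose input is a tuple $T$ of $m$ points of $\{0,1\}^j$ and one further point $r$:
$$
\Gamma[f](T,r)=\begin{cases}f(r)&\text{if the points of $T$ are distinct and }\operatorname{dist}(\operatorname{hist}_f(T),P_n)>\delta,\\ \bot&\text{otherwise.}\end{cases}\tag{3.2}
$$
In words, the program evaluates $f$ for anyone who can supply a tuple with unusual label frequencies. There are at most $(m+1)^K$ histograms, so the distance test is a polynomial-size table lookup.

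Let $F_k:\{0,1\}^n\to\{0,1\}^n$ be a puncturable pseudorandom function (Lemma C.1). Put $f_k(r)=F_k(r)\bmod K$, padding shorter inputs with zeros. A *header* for $k$ is a pair $z=(j,\Pi)$, where $1\le j\le n$ and $\Pi$ is a possible output of $\mathsf{iO}(\Gamma[f_k])$ for the domain $\{0,1\}^j$. Before obfuscation, the circuit is padded to a fixed polynomial size $s(n)$ specified in §A.1. Headers are encoded with a common length.

The class $\mathcal C(P)$ consists of the concepts
$$
c_{k,z}(z',r)=\begin{cases}f_k(r_{1:j})&\text{if }z'=z,\\0&\text{otherwise,}\end{cases}\qquad r\in\{0,1\}^n,
$$
for all keys $k$ and all headers $z$ for $k$. We begin with the lower bound.

**Theorem 3.2.** Suppose Assumption 2.3 holds. Let $W$ be a channel, possibly depending on $n$, such that $p_o\in P_n$ for all $o$ and all large $n$. For every polynomial-size learner and every constant $\tau>0$, there is an integer $d$ with the following property. Draw $k$ and $\Pi$ at random with $j=d\lambda$, and let $D$ be uniform on $\{z\}\times\{0,1\}^n$. Then, for all large $n$, the learner predicts $c_{k,z}$ at a fresh point from $D$ with probability at most $1/K+n^{-\tau}$. In particular, $\mathcal C(P)\notin\mathsf{Eff}(W)$.

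Intuitively, selecting examples by their observations yields only mixtures of the posteriors $p_o$, and these lie in $P_n$. This would suffice if the program were a black box. However, Definition 2.2 concerns only equivalent circuits, and (3.2) accepts exponentially many tuples. A large noisy sample even contains accepted tuples. The proof must show that the code of $\Pi$ does not help to find them or to bypass the test.

The matching upper bound holds for every distribution and every concept in the class.

**Theorem 3.3.** Let $W$ be a fixed identifiable channel with a rational score. If $\Delta(W,P_n)\ge3\delta$ for all large $n$, then $\mathcal C(P)\in\mathsf{Eff}(W)$. The learner uses $O((n/\varepsilon)^{10})$ examples and succeeds with probability $1-o(1)$.

Together, the two bounds answer the question in the introduction.

**Theorem 3.4 (Noise hierarchy).** Suppose Assumption 2.3 holds, and let $\eta$ range over constants in $[0,1/2)$.

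(i) For each $\eta^*\in[0,1/2)$, some Boolean class belongs to $\mathsf{Eff}(W_\eta)$ if and only if $\eta\le\eta^*$.

(ii) For each $\eta^*\in(0,1/2)$, some Boolean class belongs to $\mathsf{Eff}(W_\eta)$ if and only if $\eta<\eta^*$.

(iii) Some Boolean class belongs to $\mathsf{Eff}(W_\eta)$ for every $\eta$, but has no learner that handles all rates in time $\operatorname{poly}(n,1/\varepsilon,1/(1-2\eta))$.

Part (iii) separates two definitions of noise tolerance that are both in use: the fixed-rate definition of Blum, Kalai and Wasserman (2003), and the definition of Angluin and Laird (1988).

We next compare arbitrary channels on the same label set. Write $W\preceq W'$ if
$$
GW'=W\Lambda\quad\text{for some nonnegative matrix $G$ and some positive diagonal matrix $\Lambda$.}\tag{3.3}
$$
This means that relabeling and discarding examples turns $W'$ into $W$, at the cost of reweighting the classes by $\Lambda$. The condition can be checked by a linear program.

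**Theorem 3.5 (Comparison of channels).** Suppose Assumption 2.3 holds. Let $W$ and $W'$ be rational channels, with $W$ identifiable and $W'$ positive. Then
$$
\mathsf{Eff}(W)\subseteq\mathsf{Eff}(W')\quad\text{if and only if}\quad W\preceq W'.
$$

As an example, consider binary channels that flip label $y$ with probability $\eta_y>0$, where $\eta_0+\eta_1<1$. The rows of such a channel generate the cone of vectors whose coordinate ratio lies in $[\eta_0/(1-\eta_1),\,(1-\eta_0)/\eta_1]$. The matrix $\Lambda$ multiplies this interval by an arbitrary positive constant. Hence these channels are totally ordered by the odds ratio
$$
\frac{(1-\eta_0)(1-\eta_1)}{\eta_0\eta_1}.
$$
In particular, the flip rates $(1/4,1/4)$ and $(1/2,1/10)$ permit efficient learning of exactly the same classes. Any channel with a larger odds ratio permits strictly more.

### 3.3 Implication for Sample Complexity

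In Proposition 3.1, replacing one constant noise rate by another changes the sample size by a constant factor. For efficient learners the dependence can be very different, even when learning remains feasible at every rate.

**Theorem 3.6.** Under Assumption 2.3, there is a constant $C$ with the following property. Fix rates $0<\eta_1<\dots<\eta_J<\eta_{J+1}=1/2$ and integers $1\le e_1<\dots<e_J$. There is a Boolean class such that, under the uniform distribution, with $\varepsilon=1/(8J)$ and any fixed $\eta<1/2$:

(i) $O(n^C)$ examples suffice with unlimited time, and they suffice in polynomial time if $\eta\le\eta_1$;

(ii) if $\eta_i<\eta\le\eta_{i+1}$, then $O(n^{e_i+C})$ examples suffice in polynomial time, whereas no polynomial-time learner succeeds with $o(n^{e_i})$ examples.

The proof combines our thresholds with an idea of Decatur, Goldreich and Ron (1999), which is to write a secret key on a region of small probability.

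## A Proofs of the Main Results

### A.1 Proof of Theorem 3.2

Let $Q=\operatorname{poly}(n)$ bound the number of examples used by the learner. Fix an integer $d\ge2$ with $(Q+1)^2\le n^{d-\tau}$ for large $n$. Throughout the proof, $n$ is large in terms of $d$.

Let $\mathbb F$ be the field with $2^\lambda$ elements, so that $n\le|\mathbb F|<2n$. We identify $\{0,1\}^j$ with $R=\mathbb F^d$, which has polynomial size. Set
$$
\kappa=2^{-d},\qquad t=\lceil n^\kappa\rceil.
$$
A polynomial of degree less than $t$ over $\mathbb F$ is then a string of $\ell=t\lambda$ bits, and $n^\kappa\le\ell\le n$.

A *view* consists of a program, a table with one observation for each point of $R$, a test point and a test label. The real view is
$$
V_0=\big(\mathsf{iO}(\Gamma[f_k]),\ (o(r))_{r\in R},\ r^*,\ f_k(r^*)\big),
$$
where $r^*$ is uniform on $R$ and the $o(r)\sim W(\cdot\mid f_k(r))$ are drawn independently.

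Consider the following polynomial-size test on views. It draws $r_1,\dots,r_Q$ uniformly from $R$. It extends these points and $r^*$ by uniform suffixes and attaches the header formed from the program. It then trains the learner on the $Q$ points, with observations read from the table. It accepts if $r_1,\dots,r_Q,r^*$ are distinct and the prediction at the test point equals the test label.

When the points are distinct, the test on $V_0$ reproduces the learning experiment. A collision has probability at most $(Q+1)^2/(2|R|)\le n^{-\tau}/2$. It therefore suffices to prove that
$$
\Pr[\text{the test accepts }V_0]\le1/K+n^{-\omega(1)}.\tag{A.1}
$$

We modify the view three times. The following lemma, proved in §B.1, justifies the first and third modifications.

**Lemma A.1.** Let $\kappa>0$ be a constant and let $n^\kappa\le\ell\le n$. Let $\Gamma(u,x)$, $\Gamma_\emptyset(x)$ and $\mathsf{List}(x)$ be circuits of total size $S\le\operatorname{poly}(n)$, where $\mathsf{List}$ outputs a list of $\ell$-bit strings. Suppose that for all $u\in\{0,1\}^\ell$ and all $x$,
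$$
\Gamma(u,x)\ne\Gamma_\emptyset(x)\quad\Longrightarrow\quad u\in\mathsf{List}(x).
$$
Then $\mathsf{iO}(\Gamma(u,\cdot))\approx\mathsf{iO}(\Gamma_\emptyset)$ for a uniformly random, undisclosed $u$. Here both circuits are padded to a common polynomial size of at least $q(n,S)$, where $q$ is a fixed polynomial that does not depend on $\kappa$.

**Step 1: Forcing tuples to spread out.** We construct a map $g:R\to\mathbb F$ and make the program reject every tuple that is concentrated on one fiber of $g$.

Let $u_1,\dots,u_{d-1}$ be independent uniform polynomials of degree less than $t$. Let $g_0$ be the identity on $R$, and define $g_i:R\to\mathbb F^{d-i}$ by
$$
g_{i-1}(r)=(a,b,v)\ \text{ with }a,b\in\mathbb F\quad\Longrightarrow\quad g_i(r)=(b-u_i(a),\,v).
$$
Put $\omega_0=1/m$ and $\omega_i=2\sqrt{t\omega_{i-1}}$. Call $T$ *$i$-spread* if every fiber of $g_i$ contains at most $\omega_im$ points of $T$. Thus $0$-spread means that the points are distinct.

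Let $\Gamma_i[f]$ be the program (3.2), modified to output $\bot$ unless $T$ is $i'$-spread for all $i'\le i$. Then $\Gamma_0[f]=\Gamma[f]$.

Fix $k$ and $u_1,\dots,u_{i-1}$. Suppose that $\Gamma_i[f_k]$ and $\Gamma_{i-1}[f_k]$ differ at $(T,r)$. Then $T$ is $(i-1)$-spread, and the fiber of $g_i$ over some $(\beta,v)$ contains more than $\omega_im$ points of $T$. Define
$$
w_{\beta,v}(a,\sigma)=\#\{r'\in T:\ g_{i-1}(r')=(a,\sigma+\beta,v)\},\qquad a,\sigma\in\mathbb F.
$$
These weights do not depend on $u_i$. They sum to at most $m$, and each is at most $\omega_{i-1}m$. The number of points of $T$ in the fiber is
$$
\sum_aw_{\beta,v}(a,u_i(a))>\omega_im=2\sqrt{t\,\omega_{i-1}m^2}\ge2\Big(t\sum_{a,\sigma}w_{\beta,v}(a,\sigma)^2\Big)^{1/2}.
$$
Hence the decoder of Lemma C.2, run on $w_{\beta,v}$, lists $u_i$.

Let $\mathsf{List}(T,r)$ run this decoder for all $\beta\in\mathbb F$ and for the at most $m$ values of $v$ that occur in $g_{i-1}(T)$. Lemma A.1, with hidden string $u_i$, gives $\mathsf{iO}(\Gamma_{i-1}[f_k])\approx\mathsf{iO}(\Gamma_i[f_k])$. The other entries of the view are independent of $u_i$.

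Write $g=g_{d-1}$, $\omega=\omega_{d-1}$ and $\Gamma^*=\Gamma_{d-1}$. After $d-1$ such replacements, we obtain
$$
V_0\approx V_1:=\big(\mathsf{iO}(\Gamma^*[f_k]),\ (o(r))_{r\in R},\ r^*,\ f_k(r^*)\big).
$$
The recursion for $\omega_i$ has the solution $\omega_i=4t(4tm)^{-2^{-i}}$. Therefore
$$
t\omega\le4t^2n^{-6\kappa}\le16n^{-4\kappa}.\tag{A.2}
$$

**Step 2: Reversing the channel.** We now generate the observations first and draw the labels from the posteriors.

Let $\mathsf{Obs}(\rho)$ and $\mathsf{Lab}(o,\rho)$ be circuits that, for uniform $\rho\in\{0,1\}^n$, sample from $\nu$ and $p_o$ within total variation distance $O(2^{-n})$. Draw two new keys $k_1,k_2$. Draw $E:R\times\mathbb F\to\{0,1\}^n$ from an $nm$-wise independent family with uniform values. For instance, embed $R\times\mathbb F$ in $\mathrm{GF}(2^n)$ and take a random polynomial of degree less than $nm$. Finally, let
$$
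u(X)=(X-g(r^*))\,\bar u(X),
$$
where $\bar u$ is a uniform polynomial over $\mathbb F$ of degree less than $t$. Define
$$
o'(r)=\mathsf{Obs}(F_{k_1}(r)),\qquad y(r,\sigma)=\mathsf{Lab}\big(o'(r),\,F_{k_2}(r)\oplus E(r,\sigma)\big),\qquad f^u(r)=y\big(r,u(g(r))\big).
$$
We claim that
$$
V_1\approx V_2:=\big(\mathsf{iO}(\Gamma^*[f^u]),\ (o'(r))_{r\in R},\ r^*,\ f^u(r^*)\big).
$$

To prove this, fix $r^*$, $u_1,\dots,u_{d-1}$, $E$ and $u$, and order $R$ lexicographically. In hybrid $i$, the first $i$ points take their label and observation from $(f^u,o')$, and the other points take them from $(f_k,o)$. This rule applies to the program, the table and the test label. By Definition 2.2, hybrids $0$ and $|R|$ are indistinguishable from $V_1$ and $V_2$, respectively.

Hybrids $i-1$ and $i$ differ at a single point $r$. In both, puncture $k,k_1,k_2$ at $r$, and hard-wire the label of $r$ in the program. The function computed by the program is unchanged, so Definition 2.2 makes this change undetectable.

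The two views are now produced by the same procedure from the punctured keys, independent coins, and the label–observation pair at $r$. By Lemma C.1, we may replace $F_k(r)$, $F_{k_1}(r)$ and $F_{k_2}(r)$ by independent uniform strings. The pair at $r$ then becomes independent of the punctured keys. Up to an error of $O(2^{-n})$, its law is $W(o\mid y)/K$ in one hybrid and $\nu(o)p_o(y)$ in the other. These laws are equal by Bayes' rule.

Adjacent hybrids are thus indistinguishable. There are $|R|\le(2n)^d$ steps, so the claim follows.

**Step 3: Removing the program.** In $V_2$, neither the table nor the test label $f^u(r^*)=y(r^*,0)$ depends on $\bar u$. We show that every accepted tuple reveals a short list containing $\bar u$.

Call a symbol $\sigma\in\mathbb F$ *deviant* for a set $B\subseteq R$ if
$$
|B|\ge n\quad\text{and}\quad\operatorname{dist}\big(\operatorname{hist}_{y(\cdot,\sigma)}(B),P_n\big)>\delta/2.
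$$
The next lemma is the only place where we use the hypothesis $p_o\in P_n$. Its proof is in §B.2.

**Lemma A.2.** For any $k_1,k_2$, with probability at least $1-2e^{-n}$ over $E$, every $B\subseteq R$ with $|B|\le m$ has fewer than $\lambda^4$ deviant symbols.

Fix everything except $\bar u$ and the obfuscator's coins, and assume that this event holds. For a tuple $T$, let $T_a=\{r'\in T:g(r')=a\}$. Put $w(a,\sigma)=|T_a|$ if $\sigma$ is deviant for $T_a$, and $w(a,\sigma)=0$ otherwise. Since $|\mathbb F|<2n$, these weights are computable in polynomial time without knowing $\bar u$.

Suppose that $\Gamma^*[f^u](T,r)\ne\bot$. Then the points of $T$ are distinct and $|T_a|\le\omega m$ for all $a$. Consequently,
$$
\sum_{a,\sigma}w(a,\sigma)^2\le\lambda^4\sum_a|T_a|^2\le\lambda^4\omega m^2.\tag{A.3}
$$
On $T_a$, the function $f^u$ equals $y(\cdot,u(a))$. The sets $T_a$ with fewer than $n$ points contain fewer than $2n^2$ points in total. Since $\operatorname{dist}(\cdot,P_n)$ is convex and at most one,
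$$
\delta m<\sum_{a:\,T_a\ne\emptyset}|T_a|\operatorname{dist}\big(\operatorname{hist}_{f^u}(T_a),P_n\big)\le2n^2+\frac{\delta m}2+\sum_aw(a,u(a)).
$$
For large $n$ we have $2n^2\le\delta m/4$. Together with (A.2) and (A.3), this gives
$$
\sum_aw(a,u(a))>\frac{\delta m}4\ge8\lambda^2n^{-2\kappa}m\ge2\Big(t\sum_{a,\sigma}w(a,\sigma)^2\Big)^{1/2}.
$$
As $\deg u\le t$, the decoder of Lemma C.2 lists $u$. Keeping the listed polynomials that are divisible by $X-g(r^*)$ and dividing gives a list containing $\bar u$.

We apply Lemma A.1 with hidden string $\bar u$ and with the program $\Gamma_\bot$ that always outputs $\bot$. This yields
$$
V_2\approx V_3:=\big(\mathsf{iO}(\Gamma_\bot),\ (o'(r))_{r\in R},\ r^*,\ y(r^*,0)\big).
$$

**Step 4: Conclusion.** The program in $V_3$ contains no keys, so we may replace $F_{k_1}$ and $F_{k_2}$ by independent random functions. Given $r^*$, the test label is then independent of $(o'(r))_{r\ne r^*}$. Its law is within $O(2^{-n})$ of $\sum_o\nu(o)p_o$, which is uniform. When the points are distinct, the learner never sees $o'(r^*)$. The test therefore accepts with probability at most $1/K+n^{-\omega(1)}$, which proves (A.1).

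**Choice of padding.** The class must not depend on the learner, so it remains to choose $s(n)$ independently of $d$. For large $n$, each of $d$, $j$ and $\ell$ is at most $n$, and $|\mathbb F|<2n$.

The programs and list circuits above store at most three keys, at most $n$ polynomials of at most $n$ bits, the function $E$, the two samplers, histogram tables, and $O(n)$ thresholds and individual points. None stores or enumerates a table indexed by $R$. Each calls the decoder at most $2nm$ times, on weights of total at most $2nm$.

Their sizes are thus bounded by a polynomial $S(n)$ that depends only on $K$ and the primitives. We take $s(n)=S(n)+q(n,S(n))$. The constant $d$ affects only the number of hybrids, the sizes of the reductions, and how large $n$ must be. ∎

### A.2 Proof of Theorem 3.3

For the finitely many small values of $n$, we apply Proposition 3.1 to all of $\mathcal C_n$. Assume from now on that $n$ is large. All $o(1)$ terms below are uniform in $\varepsilon$, the target $c_{k,z}$ and the distribution $D$.

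The *cell* of a point $(z',r)$ is $(z',r_{1:j'})$, where $j'$ is the length recorded in $z'$. If $z'$ is malformed, we take $j'=n$. The target is constant on each cell. Put $B=\lceil n/\varepsilon\rceil$ and $M=B^{10}$. The learner has three phases, each of which uses $M$ fresh examples.

1. Let $H$ be the set of cells that occur at least $B$ times. Label each of them by the largest coordinate of the average score $\phi(o)$ over its first $B$ occurrences. Let $h_0$ use these labels on $H$ and the label $0$ elsewhere.
2. For each header $z'=(j',\Pi')$ in the second sample and each $o\in\mathcal O$, consider the examples with header $z'$, observation $o$ and cell outside $H$. If there are at least $m$, let $T$ consist of the prefixes $r_{1:j'}$ of the first $m$. Define a hypothesis that outputs $\Pi'(T,r_{1:j'})$ on $(z',r)$. It outputs $0$ on other headers, and whenever $\Pi'$ does not return a label.
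3. Select among $h_0$ and these at most $M|\mathcal O|$ hypotheses using Proposition 3.1.

The running time is polynomial, and the last phase fails with probability $o(1)$. It suffices to show that, with probability $1-o(1)$, some candidate has error at most $\varepsilon/2$.

By (3.1) and Hoeffding's inequality, all cells in $H$ are labeled correctly except with probability $2KM\exp(-B\gamma^2/2)=o(1)$. By a Chernoff bound, $H$ contains every cell of mass at least $2B/M$ except with probability $M\exp(-B/4)=o(1)$. Condition on a first sample with both properties. Let $U$ be the set of points with the true header $z$ and a cell outside $H$.

**Case (i): $D(U)\le\varepsilon/2$.** The hypothesis $h_0$ errs only on $U$, so it has the required accuracy.

**Case (ii): $D(U)>\varepsilon/2$.** Let $\pi$ be the distribution of the true label conditioned on $U$. The sum in (2.1) is at least $3\delta$ for this prior. The terms with distance less than $2\delta$ contribute at most $2\delta$. Hence some observation $o$ satisfies
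$$
\operatorname{dist}(p_{\pi,o},P_n)\ge2\delta\qquad\text{and}\qquad\nu_\pi(o)\ge\delta/|\mathcal O|.
$$
An example lies in $U$ and has observation $o$ with probability $\mu\ge\varepsilon\delta/(2|\mathcal O|)$. Since $M\mu\ge2m$, the second sample contains $m$ such examples with probability $1-o(1)$.

These examples are independent, and their true labels have law $p_{\pi,o}$. Each falls in any given cell with probability at most $2B/(M\mu)$. Their cells are therefore distinct except with probability $2m^2B/(M\mu)=o(1)$. Their label histogram is at distance less than $\delta$ from $p_{\pi,o}$ except with probability $2^K\exp(-2m\delta^2)=o(1)$.

On these events, $T$ passes the test in (3.2). The candidate associated with $(z,o)$ then equals $c_{k,z}$ everywhere. ∎

### A.3 Proof of Theorem 3.4

Identify $\mathcal S$ with $[0,1]$, and take $P_n=[\theta_n,1-\theta_n]$ with $\theta_n\in[0,1/2]$. Under the uniform prior, the posteriors of $W_\eta$ are $\eta$ and $1-\eta$. Thus Theorem 3.2 applies whenever $\eta\ge\theta_n$ for all large $n$.

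For every prior $\pi$, the observed label is correct with probability $\sum_o\nu_\pi(o)p_{\pi,o}(o)=1-\eta$. Moreover, $\operatorname{dist}(p_{\pi,o},P_n)\ge p_{\pi,o}(o)-(1-\theta_n)$. Hence
$$
\Delta(W_\eta,P_n)\ge\theta_n-\eta,
$$
and Theorem 3.3 applies whenever $\eta\le\theta_n-3\delta$ for all large $n$.

Recall that $\delta\to0$. For (i), take $\theta_n=\eta^*+3\delta$. For (ii), take $\theta_n=\eta^*$. For (iii), take $\theta_n=1/2-\delta$. For small $n$, we clip these values to $[0,1/2]$.

In case (iii), every constant rate is tolerated. A learner running in time $\operatorname{poly}(n,1/\varepsilon,1/(1-2\eta))$ would run in polynomial time at the rate $\eta=\theta_n$, because $1/(1-2\theta_n)=\lambda/2$. This contradicts Theorem 3.2. ∎

### A.4 Proof of Theorem 3.5

**Sufficiency.** Suppose that $GW'=W\Lambda$. The constraints are linear with rational coefficients, so we may take $G$ and $\Lambda$ rational. Scale both so that every column of $G$ sums to at most one.

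Given an example $(x,o')$ from $W'$, output $(x,o)$ with probability $G_{o,o'}$, and discard the example with the remaining probability. A point with label $y$ is kept with observation $o$ with probability $\Lambda_{yy}W(o\mid y)$.

The retained examples therefore come from the channel $W$ and the distribution $D'(x)\propto D(x)\Lambda_{c(x)c(x)}$. Let $\Lambda_{\min}>0$ be the smallest diagonal entry of $\Lambda$. Each example is kept with probability at least $\Lambda_{\min}$, and $D\le D'/\Lambda_{\min}$ pointwise. Running the learner for $W$ with accuracy $\varepsilon\Lambda_{\min}$ gives an efficient learner for $W'$.

**Necessity.** Suppose that $W\not\preceq W'$. Let $P$ be the convex hull of the normalized rows of $W'$, and take $P_n=P$ for all $n$. By Theorem 3.2, $\mathcal C(P)\notin\mathsf{Eff}(W')$.

We claim that $\Delta(W,P)>0$. Otherwise, the sum in (2.1) vanishes at some prior $\pi$. Every row of $W\operatorname{diag}(\pi)$ is then a nonnegative combination of the rows of $W'$. That is, $W\operatorname{diag}(\pi)=GW'$ for some $G\ge0$.

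Summing the rows expresses $\pi$ as a nonzero nonnegative combination of the rows of $W'$. Since $W'$ is positive, every entry of $\pi$ is positive. Thus (3.3) holds with $\Lambda=\operatorname{diag}(\pi)$, a contradiction.

It follows that $\Delta(W,P)\ge3\delta$ for large $n$, and Theorem 3.3 gives $\mathcal C(P)\in\mathsf{Eff}(W)$. ∎

### A.5 Proof of Theorem 3.6

For each $i\le J$, take a key $k_i$ and a header $z_i=(j_i,\Pi_i)$ from the class in Theorem 3.4(i) with threshold $\eta_i$. These data define a concept on triples $(i,v,r)\in\{1,\dots,J\}\times\{0,1\}^n\times\{0,1\}^n$. Its $i$th component has three regions.

- In the *function region*, $v$ begins with $0$. The label is $f_{k_i}(r_{1:j_i})$.
- In the *key region*, $v$ begins with $e_i\lambda+2$ ones. The label is the bit of $k_i$ at position $r\bmod|k_i|$.
- In the *header region*, $v$ is any other string. The label is the bit of $z_i$ at position $r\bmod|z_i|$.

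The regions have masses $1/(2J)$, $\Theta(n^{-e_i})$ and at least $1/(4J)$, respectively. The lengths of keys and headers are bounded by a polynomial that does not depend on the rates or the exponents. Proposition 3.1 thus gives the statistical claim in (i), for a suitable $C\ge10$.

**Upper bounds.** At a fixed noise rate, majority voting recovers a string of length $L$ from a region of mass $\mu$ using $O(L\log L/\mu)$ examples, with probability $1-o(1)$. After enlarging $C$ if necessary, the learner can therefore read all headers from $O(n^C)$ examples.

For every component whose threshold is at least $\eta$, it attaches the header to the examples from the function region and applies Theorem 3.3. For every other component, it reads the key. If $\eta\le\eta_1$, no key is needed. If $\eta\le\eta_{i+1}$, only the first $i$ keys can be needed, and $O(n^{e_i+C})$ examples suffice. The key regions have total mass $o(1)$, so the hypothesis may ignore them.

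**Lower bound.** Suppose that $\eta>\eta_i$ and that a polynomial-time learner succeeds with $o(n^{e_i})$ examples. We build a predictor for the experiment of Theorem 3.2 with threshold $\eta_i$.

The predictor generates all other components itself. It simulates the function region of component $i$ with its own examples, and the header region with the header that these examples contain. It gives up if an example from the key region of component $i$ is required, which happens with probability $o(1)$.

A hypothesis with error at most $1/(8J)$ has conditional error at most $1/4$ on the function region of component $i$. The predictor is thus correct with probability at least $(9/10)(3/4)-o(1)$, which exceeds $2/3$ for large $n$. This contradicts Theorem 3.2. ∎

## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

Let $I_u$ be the circuit on $\ell$ bits that accepts only $u$, and let $Z$ be the circuit that accepts nothing. We first show that, with fixed polynomial padding and uniform $u$,
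$$
\mathsf{iO}(I_u)\approx\mathsf{iO}(Z).\tag{B.1}
$$
The argument follows ideas of Boyle, Chung and Pass (2014) and Bitansky, Paneth and Wichs (2016). We include it for completeness.

**The point is hard to find.** Suppose that a polynomial-size circuit finds $u$ from $\mathsf{iO}(I_u)$ with non-negligible probability $\zeta$. Let $\psi$ be a one-way function, and suppose we are given $\psi(v)$ for a uniform $v\in\{0,1\}^\ell$. Draw a set $A$ as in Lemma C.3 and a uniform shift $b\in\{0,1\}^\ell$. Form the circuit
$$
x\mapsto\mathbf 1\{x\oplus b\in A\ \text{ and }\ \psi(x\oplus b)=\psi(v)\}.
$$
We pad this circuit and $I_u$ to a common polynomial size $s_0(n)$.

With probability $\Omega(1/\ell)$, the circuit accepts exactly one point. Conditioned on this event, the accepted point $u$ is uniform because of the shift, and the circuit is equivalent to $I_u$. By Definition 2.2, the finder recovers $u$ from its obfuscation with probability $\zeta-n^{-\omega(1)}$. Then $u\oplus b$ is a preimage of $\psi(v)$. Since $n\le\ell^{1/\kappa}$, this contradicts one-wayness.

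**Distinguishing would find the point.** Let $\Theta$ be an obfuscation of $I_u$ with padding $s_0(n)$. The padding in (B.1) is a polynomial $s_1(n)$ that bounds the sizes of the circuits $\Theta_i(x)=\Theta(x)\wedge x_i$.

Suppose that a distinguisher has advantage $\zeta\ge1/\operatorname{poly}(n)$ in (B.1) for infinitely many $n$. Let $\alpha_u$ and $\alpha$ be its acceptance probabilities on $\mathsf{iO}(I_u)$ and $\mathsf{iO}(Z)$. Then $|\alpha_u-\alpha|\ge\zeta/2$ for at least a $\zeta/2$ fraction of the points $u$.

The circuit $\Theta_i$ is equivalent to $I_u$ if the $i$th bit of $u$ is one, and to $Z$ otherwise. The acceptance probability on $\mathsf{iO}(\Theta_i)$ is accordingly negligibly close to $\alpha_u$ or to $\alpha$. We estimate it within $\zeta/10$ by repeated obfuscation, and declare the bit to be one if the estimate differs from $\alpha$ by more than $\zeta/4$. This recovers $u$ from $\Theta$ with non-negligible probability, contradicting the previous step. Hence (B.1) holds.

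**From points to lists.** For any circuit $\Theta$ on $\ell$ bits, define $\Gamma^\Theta(x)$ as follows. If $\Theta$ accepts some member of $\mathsf{List}(x)$, output $\Gamma(u',x)$ for the first such member $u'$. Otherwise, output $\Gamma_\emptyset(x)$.

If $\Theta$ computes $I_u$, the hypothesis of the lemma shows that $\Gamma^\Theta$ is equivalent to $\Gamma(u,\cdot)$. If $\Theta$ computes $Z$, then $\Gamma^\Theta$ is equivalent to $\Gamma_\emptyset$. Moreover, $\Gamma^\Theta$ can be built from $\Theta$ without knowing $u$. Therefore
$$
\mathsf{iO}(\Gamma(u,\cdot))\approx\mathsf{iO}\big(\Gamma^{\mathsf{iO}(I_u)}\big)\approx\mathsf{iO}\big(\Gamma^{\mathsf{iO}(Z)}\big)\approx\mathsf{iO}(\Gamma_\emptyset).
$$
The middle step uses (B.1), and the other two use Definition 2.2. Since $\ell\le n$, all these circuits have size at most a fixed polynomial $q(n,S)$. ∎

### B.2 Proof of Lemma A.2

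Fix a set $B$ of size $b\in[n,m]$ and $L=\lambda^4$ distinct symbols. Since $Lb\le nm$, the labels $y(r,\sigma)$, for $r\in B$ and these symbols $\sigma$, are mutually independent.

The law of $y(r,\sigma)$ is within $O(2^{-n})$ of $p_{o'(r)}\in P_n$. By convexity, the expected histogram on $B$ is within $\delta/4$ of $P_n$. If $\sigma$ is deviant, the frequency of some subset of $\mathcal Y$ must therefore exceed its mean by $\delta/4$. By Hoeffding's inequality, this has probability at most $2^K\exp(-b\delta^2/8)$.

For large $n$, we have $|\mathbb F|2^K\le\exp(b\delta^2/16)$. A union bound over the sets of size $b$ and the choices of symbols gives
$$
|R|^b\Big(|\mathbb F|\,2^Ke^{-b\delta^2/8}\Big)^L\le\exp\!\big(bd\lambda-b\lambda^2/16\big)\le e^{-b},
$$
where the last step holds once $\lambda\ge16(d+1)$. Summing over $b\ge n$ proves the lemma. ∎

## C Supporting Lemmas

We collect the published results used above.

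**Lemma C.1 (Puncturable pseudorandom functions; Goldreich, Goldwasser and Micali, 1986; Boneh and Waters, 2013; see Sahai and Waters, 2014).** If one-way functions exist, there is an efficiently computable pseudorandom function family $F_k:\{0,1\}^n\to\{0,1\}^n$ with the following property. From $k$ and a point $r$, one can efficiently compute a punctured key $k\{r\}$ that evaluates $F_k$ at every point other than $r$. For every fixed $r$, a random key $k$ and an independent uniform $\rho\in\{0,1\}^n$,
$$
(k\{r\},F_k(r))\approx(k\{r\},\rho).
$$

**Lemma C.2 (Weighted Reed–Solomon list decoding; Guruswami and Sudan, 1999; Koetter and Vardy, 2003).** Let $\mathbb F$ be a finite field, let $t\ge1$, and let $w:\mathbb F^2\to\mathbb Z_{\ge0}$. In deterministic time polynomial in $|\mathbb F|$, $t$ and $\sum_{a,\sigma}w(a,\sigma)$, one can list all polynomials $u$ of degree at most $t$ that satisfy
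$$
\sum_aw(a,u(a))>2\Big(t\sum_{a,\sigma}w(a,\sigma)^2\Big)^{1/2}.
$$

**Lemma C.3 (Isolation; Valiant and Vazirani, 1986).** In time $\operatorname{poly}(\ell)$, one can sample a system of affine equations over $\mathrm{GF}(2)$ whose solution set $A\subseteq\{0,1\}^\ell$ has the following property. For every fixed nonempty $B\subseteq\{0,1\}^\ell$, we have $\Pr[|A\cap B|=1]=\Omega(1/\ell)$.
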